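# Infinite Random Forests in High Dimension Have No Tight Distribution-Free Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** An ensemble of random decision trees is a random forest that draws $m=1$ candidate attribute per node. We ask whether the error of a forest with $m\ge2$ can be determined from its $N$ training examples by any method, uniformly over distributions. For the infinite forest in high dimension it cannot, in three settings.

- For odd $N$, every $m\ge2$ and $N^{O(N)}$ categorical attributes, two families of distributions generate identically distributed samples. The forest's error is nearly $0$ on one family and nearly $1$ on the other.
- With polynomially many categorical attributes, $m=\sqrt d$ and deep trees, errors near $0$ and near $1/5$ are indistinguishable with constant probability.
- With exponentially many binary attributes, the same holds for errors near $0$ and $1/2$ for Breiman's bootstrap forest with $m=\sqrt d$.

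The first two results concern trees grown on the whole sample whose empty leaves vote at random. All three extend to finite but exponentially large forests. For $m=1$, two balanced classes and no resampling, the error can be estimated whatever the dimension and the number of trees.

**Keywords** bounds, random forests, random decision trees, moments, estimability

## 1 Introduction

At each node a random forest [2] draws $m$ of the $d$ attributes and splits on the one with the highest gain. When $m=1$ the gain plays no role, and one obtains the ensemble of random decision trees of [6]. Dhurandhar [5] bounded the moments of the generalization error of that ensemble, and found his bounds much tighter in experiments than Breiman's strength and correlation bound. He left acceptable bounds for the general random forest as an open challenge.

Those bounds are functions of the underlying distribution. On real data only a sample is available, and [5] substitutes a bootstrap distribution built from it. Out-of-bag estimates [2, 11] and PAC-Bayesian bounds for forests [10] also work from the training sample. So one question precedes the choice of technique: does the training sample determine the error of the forest at all?

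We show that for infinite forests the answer changes between $m=1$ and $m=2$. Take two balanced classes, trees grown on the whole sample, and random votes at empty leaves. For $m=1$, leave-one-out estimation succeeds in every dimension. For each $m\ge2$, odd $N$ and exponentially large $d$, any valid bound must report an error of almost $1$ on some problem where the true error is almost $0$. The moments cannot be estimated from the sample either.

Exponential dimension is not essential. With $m=\sqrt d$ and deep trees, a constant gap remains, with a small constant probability, when $d$ is polynomial in $N$. Nor do bootstrapping and binary splits remove the difficulty, as we show in exponential dimension.

The closest work is by Gastpar, Nachum, Shafer and Weinberger [7, 8], who ask which algorithms have tight generalization bounds. They consider rules that return a consistent function from a suitable family of $2^N+1$ nearly orthogonal functions whenever one exists. For such rules, every estimator errs by about $1/4$ with probability at least $0.16$ [8]. This is the situation of a tree that sees the whole sample and compares exponentially many attributes at its root. Our trees may compare only two attributes, or have only polynomially many to choose from, or see only a bootstrap sample. The lower bounds of [12] concern cross-validation, whereas ours concern every statistic.

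We borrow several tools. Theorem 1 uses Shamir's secret sharing [14]. Theorem 2 uses the comparison of planted and uniform instances from random constraint satisfaction [1]. Theorem 3 uses the parity instance of [7, 8].

Section 2 fixes the algorithm and treats $m=1$. Section 3 states and proves the main results. Section 4 discusses what remains open.

## 2 Preliminaries

### 2.1 Random Forests

Labels are $\pm1$. As in [5], attributes are categorical and a split creates one child per value.

The impurity $I(a,b)$ of a node with $a$ positive and $b$ negative examples is either $ab/(a+b)$ (Gini) or $a+b$ times the entropy of the labels. We use only two properties:

- $I(a,b)=0$ exactly when $ab=0$.
- $I$ is strictly increasing in each argument on $a,b\ge1$.

**Algorithm 1** One tree of height $h$, where $1\le h\le\min(d,N)$.

1. Place a resample of the training sample at the root.
2. A node is a leaf if it has depth $h$ or does not contain both labels.
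3. At any other node, draw $m$ attributes uniformly without replacement from those not used by its ancestors (all of them if fewer remain). Split on one that minimizes the total impurity of the children, breaking ties uniformly.
4. A leaf votes for its majority label. Ties, including empty leaves, are decided by a fair coin.

The resample is the sample itself (*no resampling*), the ordinary *bootstrap*, or the *two-class bootstrap*. The last is the bootstrap conditioned to contain both labels whenever the sample does.

Two common variants permit only splits that separate the examples of the node. If no candidate does so, the first variant makes the node a leaf. The second keeps drawing, and makes a leaf only if no attribute separates the examples. Theorems 1–3 hold for both variants. For them $h=N$ is no restriction, so fully grown trees are covered.

Given the sample $S$, let $\mu_S(x)$ be the expected vote of one tree at $x$. The *infinite forest* $\zeta_S$ predicts $+1$ if $\mu_S(x)\ge0$ and $-1$ otherwise. This is the classifier to which Breiman's bound applies.

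### 2.2 Bounds Computed from the Sample

Let $S$ consist of $N$ independent examples from $P$. The generalization error is $GE=P[\zeta_S(X)\ne Y]$, and its moments are taken over $S$.

A *statistic* $\hat G$ is any function of $S$ and of independent randomness. It may use the parameters of the forest and unlimited computation.

**Definition 1** The forest is *$(\gamma;e_0,e_1)$-ambiguous* if there are finite families $\mathcal P_0,\mathcal P_1$ of distributions, and a measure $\nu$ of total mass at least $\gamma$ on samples, with the following property. Draw $P$ uniformly from $\mathcal P_b$ and then draw $S$ from $P$. For every sample $s$,

$$\Pr[S=s,\ GE\le e_0]\ge\nu(s)\ \text{ if } b=0,\qquad \Pr[S=s,\ GE\ge e_1]\ge\nu(s)\ \text{ if } b=1.$$

**Lemma 1** *Let the forest be $(\gamma;e_0,e_1)$-ambiguous and let $\hat G$ be any statistic.*

*(i) For some $P\in\mathcal P_0\cup\mathcal P_1$, we have $\Pr[\,|\hat G-GE|\ge(e_1-e_0)/2\,]\ge\gamma/2$.*

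*(ii) If $\Pr[GE\le\hat G]\ge1-\delta$ for all $P\in\mathcal P_1$, then for some $P\in\mathcal P_0$ we have $\Pr[\hat G\ge e_1,\ GE\le e_0]\ge\gamma-\delta$.*

*Proof* Let $\nu'$ be the product of $\nu$ and the law of the statistic's randomness. One of the events $\hat G\ge(e_0+e_1)/2$ and $\hat G<(e_0+e_1)/2$ has $\nu'$-measure at least $\gamma/2$. Averaging over $\mathcal P_0$ in the first case, and over $\mathcal P_1$ in the second, gives (i).

For (ii), validity on $\mathcal P_1$ gives $\nu'(\hat G<e_1)\le\delta$. Hence $\nu'(\hat G\ge e_1)\ge\gamma-\delta$, and we average over $\mathcal P_0$. ∎

### 2.3 Ensembles of Random Decision Trees

The following baseline combines a known inequality with the familiar fact that monotone functions have small influences [13].

**Proposition 1** *Use Algorithm 1 with $m=1$ and no resampling. Let $N\ge3$ and $p=P[Y=1]\in(0,1)$. For every $d$, $h$ and finite or infinite number of trees, the leave-one-out error $\hat G$, computed with the randomness of the trees held fixed, satisfies*

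$$E(\hat G-GE)^2\le\frac{10}{\sqrt{Np(1-p)}}+\frac1{2N}.$$

*Proof* Let $S'$ be $S$ without its last example. For any rule that ignores the order of its examples,

$$E(\hat G-GE)^2\le10\Pr[\zeta_S(X)\ne\zeta_{S'}(X)]+\frac1{2N}.$$

This is [3, Theorem 1.2], a form of the inequality of Rogers, Devroye and Wagner [4, Theorem 24.2].

Fix $x$, and draw all attributes and coins in advance. Adding a positive example cannot lower a tree's vote at $x$. If the example misses the leaf of $x$, nothing changes. If that leaf was purely negative, its vote was already $-1$. Otherwise it remains a leaf and gains a positive example. Similarly, adding a negative example cannot raise the vote.

Generate the two classes from two independent sequences of examples, and condition on both sequences. Let $F(i,j)$ be the prediction at $x$ from the first $i$ positive and the first $j$ negative examples. If $S'$ has $i$ positive examples, then both $\zeta_{S'}(x)$ and $\zeta_S(x)$ lie between $F(i,N-i)$ and $F(i+1,N-i-1)$.

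Since $F(i,N-i)$ is nondecreasing in $i$, these two values differ for at most one $i$. Every atom of $\mathrm{Bin}(N-1,p)$ is at most $1/\sqrt{Np(1-p)}$, which gives the result. ∎

## 3 Characterizing Random Forests

### 3.1 Why the Argument Does Not Extend

When $m\ge2$, a new example can change the attribute that is selected, and monotonicity is lost. The next lemma isolates the selection effect that we exploit. Call an attribute *perfect* for a resample if splitting the root on it leaves no child with both labels.

**Lemma 2** *Suppose that a resample contains both labels and has $R\ge1$ perfect attributes. For each such attribute $j$, let $v_j(x)$ be the label of the examples sharing its value with $x$, or $0$ if there are none. Given the resample, the expected vote at $x$ differs from $R^{-1}\sum_jv_j(x)$ by at most $2(1-R/d)^m$.*

*Proof* The root draws no perfect attribute with probability at most $(1-R/d)^m$. Otherwise it selects one, uniformly by symmetry, and all its children are leaves. ∎

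### 3.2 Main Results

The three theorems concern the infinite forest and hold for both impurities.

**Theorem 1 (two candidates suffice)** *There is a constant $C$ such that, for every odd $N\ge5$, some integer $d_0\le N^{CN}$ has the following property. Let $d\ge d_0$ and $2\le m\le d$, let the height be arbitrary, and use no resampling or the two-class bootstrap. Then the forest is*

$$(1-N^{-1};\ N^{-2},\ 1-N^{-2})\text{-ambiguous}.$$

*The classes are equally likely, and the two families give exactly the same law of $S$. The respective error bounds hold with probability at least $1-1/N$ under every member of each family. If $d_0$ divides $d$ and $m\ge d_0$, the attributes can be taken binary.*

By Lemma 1, a bound valid with confidence $1-\delta$ is then at least $1-N^{-2}$ while the error is at most $N^{-2}$, with probability at least $1-\delta-1/N$ under some distribution.

The moments separate in the same way. For every integer $r\ge1$,

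$$E[GE^r]\le\frac2N\ \text{ on }\mathcal P_0,\qquad E[GE^r]\ge1-\frac{r+1}N\ \text{ on }\mathcal P_1.$$

So in the worst case, no estimate of a fixed moment from $N$ examples is asymptotically better than the constant $1/2$.

**Theorem 2 (polynomial dimension)** *There is a constant $C$ such that, for all large $N$, there are a perfect square $d\le N^C$ and an integer $k\le N/\ln N$ with the following property. With $m=\sqrt d$, no resampling and any height $k\le h\le N$, the forest is*

$$\left(\tfrac1{2000};\ \tfrac6N,\ \tfrac15-\tfrac2N\right)\text{-ambiguous}.$$

*Each attribute takes at most $3N^3$ values, and both class probabilities are within $1/N$ of $1/2$.*

**Theorem 3 (binary attributes and the ordinary bootstrap)** *Let $N$ be large, let $2^N$ divide $d$, and let $N2^N\le m\le d$. For example, take $d=16^N$ and $m=\sqrt d$. With binary attributes, the bootstrap and any height, the forest is $(0.28;\ 2e^{-N/200},\ 1/2)$-ambiguous.*

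The proofs share three steps.

1. Choose distributions that a sample cannot tell apart, but that the sample and one further example can.
2. Choose attributes for which typical trees have expected vote exactly zero at the relevant test inputs.
3. Show that the remaining trees distinguish the distributions, with the test input serving as the further example.

### 3.3 Derivation of Theorem 1

**Distributions.** Take a prime $p\in[N^3,2N^3]$ and put $\mathcal Z=\mathbb F_p\times\mathbb F_p\times\{\pm1\}$. A point $z=(a,s,y)$ has address $a$, share $s$ and label $y(z)=y$.

For a polynomial $\phi$, let $P_\phi$ draw $a$ and $y$ uniformly and independently, and set $s=\phi(a)$. Let $\mathcal P_b$ consist of the $P_\phi$ with $\deg\phi\le N$ and coefficient of degree $N$ equal to $b$.

In either family, the values of a uniformly chosen $\phi$ at up to $N$ distinct addresses are independent and uniform. So the two laws of $S$ coincide.

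Call $S$ *good* if its addresses are distinct and both labels occur. This fails with probability at most $N^2/(2p)+2^{1-N}\le1/N$.

For a set $V\subset\mathcal Z$ of size $N+1$, put $g(V)=1$ if its address–share pairs lie on a polynomial of degree below $N$, and $g(V)=-1$ otherwise. If $S$ is good and the test point $z$ has a new address, then

$$g(S\cup\{z\})=1\ \text{ under }\mathcal P_0,\qquad g(S\cup\{z\})=-1\ \text{ under }\mathcal P_1.\tag{1}$$

**Attributes.** For $f:\mathcal Z\to\{\pm1\}$ write $\chi_V(f)=\prod_{z\in V}f(z)$. Let $\mathcal F$ be a list of such functions whose values are uniform and $(2N+2)$-wise independent. Thus

$$\sum_{f\in\mathcal F}\chi_D(f)=0\qquad\text{whenever }1\le|D|\le2N+2.\tag{2}$$

We may take $|\mathcal F|\le(2|\mathcal Z|)^{2N+2}$. To do so, embed $\mathcal Z$ in a field of characteristic two with at most $2|\mathcal Z|$ elements, and use one output bit of each polynomial of degree at most $2N+1$ [9].

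Put $K=\binom{|\mathcal Z|}{N+1}$ and $c_V=g(V)\chi_V(y)$. Include each $f\in\mathcal F$ as a binary attribute with multiplicity

$$w(f)=K+\sum_{|V|=N+1}c_V\chi_V(f).$$

This is a nonnegative integer. By (2), the number of these attributes is $J=K|\mathcal F|=N^{O(N)}$.

Set $d_0=4\cdot3^NJ^2$. Let the other $d-J$ attributes be copies of the identifier $z\mapsto z$. An identifier is always perfect, and it has $v_j(z)=0$ for $z\notin S$.

**Cancellation.** Fix a good $S$ and a point $z\notin S$. Let $B\subseteq S$ be the set of examples that appear in the resample. It contains both labels.

A binary attribute $f$ is perfect exactly when $f=\xi y$ on $B$ for some $\xi\in\{\pm1\}$. Its vote at $z$ is then $\xi f(z)$. Expanding the indicator that $f=\xi y$ on $B$ gives

$$\sum_{j\text{ perfect}}v_j(z)=2^{-|B|}\sum_{\xi=\pm1}\ \sum_{A\subseteq B}\xi^{|A|+1}\chi_A(y)\sum_{f\in\mathcal F}w(f)\chi_{A\cup\{z\}}(f).$$

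By (2), the innermost sum vanishes unless $|A|=N$. In that case it equals $|\mathcal F|c_{S\cup\{z\}}$. Since $N$ is odd,

$$\sum_{j\text{ perfect}}v_j(z)=\begin{cases}2^{1-N}|\mathcal F|\,g(S\cup\{z\})\,y(z)&\text{if }B=S,\\0&\text{otherwise.}\end{cases}\tag{3}$$

The first value is a nonzero integer. Under either resampling scheme, $\Pr[B=S]\ge N!/N^N\ge e^{-N}$.

**Conclusion.** We have $d-J\le R\le d$. Lemma 2 and (3) therefore give

$$g(S\cup\{z\})\,y(z)\,\mu_S(z)\ \ge\ \frac{e^{-N}}d-2\left(\frac Jd\right)^m\ \ge\ \frac{e^{-N}}{2d}.\tag{4}$$

The last step uses $d\ge d_0$ and $m\ge2$. It is the one step that fails for $m=1$.

By (1) and (4), the forest is right at every new address under $\mathcal P_0$ and wrong at every new address under $\mathcal P_1$. The sampled addresses have mass $N/p\le N^{-2}$. Take $\nu$ to be the common law of $S$, restricted to good samples.

For the binary version, omit the identifiers and repeat each of the $J$ attributes $d/J$ times. By (2), the total multiplicity of the functions with $f=y$ on $B$ is $J2^{-|B|}>0$. So $R/d\ge1/J$. The lower bound in (4) becomes $e^{-N}/J-2e^{-m/J}$, which is at least $e^{-N}/(2J)$ when $m\ge d_0$. ∎

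### 3.4 Derivation of Theorem 2

Here the exponentially many paths of a deep tree take the place of exponentially many attributes. The forest will decide whether the sample can be covered by $k$ sets that all miss the test input.

#### Parameters and distributions

Let $K\ge10$ be a large constant, fixed in Lemma 3. Put

$$n=N-6,\qquad k=\left\lfloor\frac n{K\ln N}\right\rfloor,\qquad L=N^3,\qquad q=\frac25,\qquad\theta=1-q^{1/k}.$$

For large $N$ we have $\theta\ge0.9/k$. Let $M$ be the least integer for which

$$\lambda:=\binom Mk(1-q)^n\ge\frac12.$$

The bounds $(M/k)^k\le\binom Mk\le M^k$ give $N^4\le M\le N^{K+1}$. Minimality gives $\lambda\le M/(2(M-k))=\frac12+o(1)$.

An *ordinary* example has a uniform label $y$, a uniform address $\alpha\in[L]$, and bits $u_1,\dots,u_M$. Its *tag* is $(y,\alpha)$. The bits are independent of the tag.

There are also five *special* labelled examples,

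$$(*,+),\quad(*,-),\quad(\tau_1,+),\quad(\tau_2,-),\quad(\tau_3,+),$$

each of probability $1/N$. We call the $\tau_i$ *tokens*. The remaining probability goes to ordinary examples.

Under $P_\circ$ the bits are independent Bernoulli$(\theta)$. For a $k$-subset $\sigma\subset[M]$, let $P_\sigma$ be the same, except that the bits are conditioned to have $u_j=1$ for some $j\in\sigma$. Let $\mathcal P_0$ consist of all the $P_\sigma$, and let $\mathcal P_1=\{P_\circ\}$.

#### The ambiguous samples

A *cover* is a $k$-subset of $[M]$ on which every ordinary example of $S$ has a nonzero bit. Let $\mathcal E$ be the set of samples with the following properties.

- **(E1)** The example $(*,-)$ occurs twice, and each other special example occurs once.
- **(E2)** The tags of the $n$ ordinary examples are distinct.
- **(E3)** There is exactly one cover, $\sigma$.
- **(E4)** Every ordinary example has a nonzero bit outside $\sigma$.
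- **(E5)** For each $j\in\sigma$ and each label, some ordinary example with that label has $j$ as its only nonzero bit in $\sigma$.

Let $Q$ be the law of $S$ under a uniformly chosen $P_\sigma$.

**Lemma 3** *For a suitable $K$, we have $Q(\mathcal E)\ge e^{-5}/4-o(1)$. On $\mathcal E$, the law of $S$ under $P_\circ$ equals $\lambda Q$.*

*Proof* Consider a sample with $n$ ordinary examples and $W$ covers. The density of $Q$ with respect to the law under $P_\circ$ is $W/\lambda$ at that sample. This proves the second claim.

The probability of (E1) tends to $e^{-5}/2$. Condition on it and work under $P_\sigma$. With respect to the planted $\sigma$, conditions (E2), (E4) and (E5) fail with probabilities at most

$$N^2/L,\qquad n(1-\theta)^{M-k},\qquad 2k(1-\theta/3)^n.$$

All three tend to zero. It remains to count the other covers.

Let $\sigma'$ be a $k$-subset with $|\sigma'\setminus\sigma|=i=\beta k$. It covers one ordinary example with probability

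$$\pi(\beta)=\frac{1-2q+q^{1+\beta}}{1-q}.$$

We have $\pi(0)=1$ and $\pi(1)=1-q$. Since $q<1/2$, there is a constant $c_0>0$ with $(\ln\pi)''\ge2c_0$ on $[0,1]$. Put $\ell=\min(i,k-i)$. Then

$$\pi(\beta)\le(1-q)^\beta e^{-c_0\beta(1-\beta)}\le(1-q)^\beta e^{-c_0\ell/(2k)}.$$

Next, $\binom ki\le k^\ell$. Since $(M-k)^k\le k!\binom Mk$, we also have

$$\binom{M-k}i\le\frac{(M-k)^i}{i!}\le\binom Mk^{\beta}\frac{(k!)^\beta}{i!}\le\binom Mk^{\beta}k^\ell.$$

The last step uses $(k!)^\beta\le k^i$ and $k!/i!\le k^{k-i}$.

The expected number of covers with a given $i$ is thus at most

$$\lambda^\beta\left(k^2e^{-c_0n/(2k)}\right)^\ell.$$

Choose $K\ge6/c_0$, so that the expression in parentheses is at most $1/N$. The terms with $1\le i<k$ sum to $o(1)$, and the term $i=k$ is at most $\lambda$. Hence (E3) holds with conditional probability at least $\frac12-o(1)$. ∎

#### Attributes

Let $m$ be the least even integer with $m\ge\max(M+L,N^7)$, and put $d=m^2$.

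Each attribute *removes* certain inputs and gives the value $0$ to all others. No attribute removes $*$. A removed ordinary example receives its tag as value, and a removed token $\tau_i$ receives the value $i$. Table 1 lists the attributes and two exceptions to this rule.

**Table 1** Attributes used for Theorem 2.

| Attribute | Copies | Removes | Exception |
|---|---|---|---|
| Stop | $N^2m$ | all ordinary examples and all tokens | negative ordinary examples share one value |
| Cover$_j$, $j\in[M]$ | 1 | ordinary examples with $u_j=1$, and all tokens | |
| Block | $(k-\frac32)N^2m$ | all tokens | |
| Exit$_\alpha$, $\alpha\in[L]$ | 1 | $\tau_1$, $\tau_2$, and examples with tag $(+,\alpha)$ | $\tau_1$ receives the value $(+,\alpha)$ |
| Single$_t$, $t$ a tag | the rest, shared as evenly as possible | examples with tag $t$ | |

Each Single$_t$ has at least $d/(3L)$ copies.

Fix $S\in\mathcal E$, with cover $\sigma$. A child with a nonzero value never contains both labels. A node reached through zeros contains the three examples with input $*$, and so contains both labels. Strict monotonicity of $I$ gives the following rule.

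**(R)** *If one attribute removes at least as many examples of each label from a node as another, and more of some label, then it is strictly preferred.*

We also need a consequence of uniqueness.

**(U)** *If at most $k$ attributes other than Stop together remove all ordinary examples of $S$, then they are the Cover$_j$ with $j\in\sigma$.*

To see this, suppose that fewer than $k$ of them are Cover attributes. By (E2), each of the others removes at most one ordinary example. By (E4), each such example can be covered instead by an index outside $\sigma$. Padding with further indices outside $\sigma$ gives a second cover, contrary to (E3). So there are $k$ Cover attributes, and (E3) identifies them.

#### Probabilities of candidate sets

At every node the pool of available attributes has size $d'\in[d-N,d]$. For any $t$ specified attributes in the pool,

$$\Pr[\text{none is drawn}]\le(1-t/d)^m\le e^{-t/m}.\tag{5}$$

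Now let $t\le2N^3m$, and specify one further attribute $j$. Then

$$\Pr[j\text{ is drawn and none of the }t\text{ is}]\ \ge\ \frac1m\left(1-\frac t{d'-m}\right)^m=\frac{1+o(1)}m\,e^{-t/m}.\tag{6}$$

The last equality uses $m\ge N^7$. Write $\varepsilon=e^{-N^2}$.

#### The prediction of the forest

**Lemma 4** *Let $S\in\mathcal E$, and let $x$ be an ordinary test input.*

*(a) If its label is negative, then $\mu_S(x)\le-1/2$.*

*(b) Suppose that its tag is $(+,\alpha)$ and does not occur in $S$. If $u_j(x)=0$ for all $j\in\sigma$, then $\mu_S(x)\le-\varepsilon^k$. Otherwise $\mu_S(x)\ge\varepsilon^k$.*

*Proof* By (R) and (U), Stop is strictly preferred to every other type of attribute at the root. By (5), it is drawn with probability at least $1-\varepsilon$. It sends a negative ordinary input to a nonempty negative leaf. This proves (a).

For (b), follow the path of $x$.

*Two exceptional events.* Call a step *costly* if the selected attribute fails to remove all ordinary examples and tokens from the node. A costly step requires that no copy of Stop be drawn. No ancestor has used such a copy, because Stop removes $x$. So the path begins with $k$ costly steps with probability at most $\varepsilon^k$.

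By (U), each of the first $k$ nodes reached through zeros contains an ordinary example. A Single attribute removing that example is drawn except with probability $e^{-m/(3L)}$. Thus some such node has no separating candidate with probability at most $ke^{-N^4/3}\le\varepsilon^k$. Outside this event, the variants of Section 2.1 agree during the first $k$ steps.

*The remaining outcomes.* Outside these two events, one of the following happens within $k$ steps.

1. The input $x$ is sent to an empty leaf. The expected vote is zero.
2. Exit$_\alpha$ is selected while $\tau_1$ is present. The vote is $+1$.
3. All ordinary examples and tokens are removed, while $x$ stays with $*$. The tree then votes $-1$, unless a later split sends $x$ to an empty leaf.

Let $\pi_+$ be the probability of outcome 2 within $k$ steps. Let $\pi_-$ be the probability of outcome 3 within $k$ steps, followed by a nonempty leaf. Then

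$$|\mu_S(x)-(\pi_+-\pi_-)|\le2\varepsilon^k.\tag{7}$$

*Bounds on $\pi_+$.* While $\tau_1$ is present, only Single attributes have been used, so all three tokens are present. By (R), both Stop and Block are then strictly preferred to Exit$_\alpha$. Together they have $(k-\frac12)N^2m$ copies. So (5), applied at each of the $k$ steps, gives an upper bound.

For a lower bound, suppose that the root draws Exit$_\alpha$ and otherwise only Single attributes. Exit$_\alpha$ removes one example of each label, so it is selected. Applying (6), with $M+L\le m$, we obtain

$$\frac{\varepsilon^{k-1/2}}{3m}\le\pi_+\le k\,\varepsilon^{k-1/2}.\tag{8}$$

*The case where $u_j(x)=1$ for some $j\in\sigma$.* By (U), $\pi_-=0$. Then (7) and (8) give $\mu_S(x)\ge\varepsilon^k$.

*The case where $u_j(x)=0$ for all $j\in\sigma$.* List $\sigma$ in any order. At each of the first $k-1$ steps, require that the next Cover$_j$ be drawn, and that no Stop, Exit or other Cover attribute be drawn. By (6), this has conditional probability at least $\varepsilon/(3m)$.

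By (E5), that Cover$_j$ removes an ordinary example of each label. It also removes every remaining token. By (R), it beats Block and all Single attributes, and so it is selected.

The last Cover$_j$ removes all remaining ordinary examples. It is therefore among the best attributes, and is selected with probability at least $1/d$.

Only the examples with input $*$ now remain. In the two variants this node is a leaf. In Algorithm 1 all attributes tie, so each further split is uniform over the pool. At most a fraction $1/L$ of the pool removes $x$, and at most $N$ steps remain. Hence $x$ stays with $*$ with probability at least $1/2$. Altogether,

$$\pi_-\ge\frac1{2d}\left(\frac\varepsilon{3m}\right)^{k-1}=\varepsilon^{k-1}e^{-O(N)},$$

because $k\ln m=O(N)$. Since $\varepsilon^{1/2}=e^{-N^2/2}$, this dominates both $\pi_+$ and the error in (7). So $\mu_S(x)\le-\varepsilon^k$. ∎

#### Conclusion

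Suppose that $S\in\mathcal E$ was drawn from $P_\sigma$. Its unique cover must be the planted $\sigma$, and every ordinary test input has a nonzero bit in $\sigma$. By Lemma 4, errors occur only at special inputs or sampled tags. Hence

$$GE\le\frac5N+\frac NL\le\frac6N.$$

If the same sample was drawn from $P_\circ$, an ordinary test input misses $\sigma$ with probability $q$. Hence

$$GE\ge\left(1-\frac5N\right)\cdot\frac12\cdot\left(1-\frac NL\right)q\ge\frac15-\frac2N.$$

Take $\nu=\lambda Q$ on $\mathcal E$. By Lemma 3, it is dominated by both sample laws. Its mass is at least $e^{-5}/8-o(1)>1/2000$. ∎

### 3.5 Derivation of Theorem 3

**Distributions.** Let $u$ be uniform on the vectors of $\mathbb F_2^N$ with first coordinate $1$. The attributes are the parities $f_a(u)=(-1)^{a\cdot u}$, for $a\in\mathbb F_2^N$, each repeated $d/2^N$ times.

The family $\mathcal P_0$ has one member for each $a^*\in\mathbb F_2^N$, with $Y=f_{a^*}(u)$. In the single member of $\mathcal P_1$, the label is an independent fair coin, so $GE=1/2$.

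Let $\mathcal E$ be the event that the sampled vectors $u_1,\dots,u_N$ form a basis and neither label occurs more than $0.55N$ times. Given a basis, the labels are uniform under both families. So the two sample laws agree on $\mathcal E$, and we let $\nu$ be their common restriction. Its mass is at least

$$\prod_{i\ge1}(1-2^{-i})-o(1)>0.28.$$

**Cancellation.** Fix $S\in\mathcal E$. A test input can be written as $u=\sum_{i\in A}u_i$, where $A$ is uniform among the odd subsets of $[N]$. Under $\mathcal P_0$ its label is $y_A=\prod_{i\in A}y_i$.

Let $B$ be the set of indices in a bootstrap resample that contains both labels. The map $a\mapsto(f_a(u_i))_i$ is a bijection onto $\{\pm1\}^N$. A uniformly chosen perfect attribute therefore equals $\xi y$ on $B$, for a sign $\xi$, and has independent uniform values off $B$.

Its vote is $\xi\prod_{i\in A}f_a(u_i)$. Since $|A|$ is odd, this equals $y_A$ if $A\subseteq B$. Otherwise its mean is zero.

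**Conclusion.** Let $r=|A|\le0.55N$. Requiring each index of $A$ to be drawn exactly once gives

$$\Pr[A\subseteq B]\ge\frac{N!/N^N}{(N-r)!/(N-r)^{N-r}}=\prod_{j=N-r+1}^N\left(1-\frac1j\right)^{j-1}\ge e^{-r}.$$

The resample has only one label with probability at most $2(0.55)^N$. In Lemma 2 we have $R/d\ge2^{-N}$, so $(1-R/d)^m\le e^{-N}$. Therefore

$$y_A\,\mu_S(u)\ge e^{-0.55N}-4(0.55)^N-2e^{-N}\ge e^{-N}$$

for large $N$, because $\ln0.55<-0.59$.

Under $\mathcal P_0$, the forest can thus err only when $|A|>0.55N$. By Hoeffding's inequality, this has probability at most $2e^{-N/200}$. ∎

### 3.6 Number of Trees

Each proof gives a bound $|\mu_S(x)|\ge\rho$ at every test input whose prediction it uses. By Hoeffding's inequality, a vote of $T\ge2N/\rho^2$ independent trees disagrees with the infinite forest at such an input with probability at most $e^{-N}$. By Markov's inequality, these disagreements have total mass at most $e^{-N/2}$, except with probability $e^{-N/2}$.

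The conclusions of Lemma 1 therefore hold for these finite forests, up to additive terms $O(e^{-N/2})$ in the errors and probabilities. The statistic may also inspect the fitted trees, since they are functions of $S$ and of independent randomness.

**Table 2** Sufficient sizes.

| Theorem | Attributes $d$ | Margin $\rho$ | Trees $T$ |
|---|---|---|---|
| 1 | $N^{O(N)}$ | $e^{-N}/(2d)$ | $N^{O(N)}$ |
| 2 | $N^{O(1)}$ | $e^{-N^3}$ | $e^{O(N^3)}$ |
| 3 | $16^N$ | $e^{-N}$ | $e^{O(N)}$ |

### 3.7 Practical Considerations

The lower bounds apply to cross-validation, the out-of-bag error, empirical versions of the strength and correlation bound, PAC-Bayesian bounds, and moments computed under a bootstrap distribution. All of these are statistics in the sense of Section 2.2.

They are worst-case statements. They do not affect an independent test set, or computations under a known distribution such as the synthetic experiments of [5]. They show that a uniform guarantee of tightness needs a further restriction, for example on the distribution or on the number of trees.

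## 4 Discussion

For Algorithm 1 with two balanced classes and no resampling, Proposition 1 and Theorem 1 give a complete answer in terms of $m$. The error can be estimated from the training sample, uniformly over dimensions and distributions, if and only if $m=1$. Theorem 2 shows that for deep trees with $m=\sqrt d$ the obstruction is already present in polynomial dimension.

We have not obtained an impossibility result in which both $d$ and $T$ are polynomial in $N$. Theorem 2 also relies on multiway splits, on random votes at empty leaves, and on the absence of resampling. Whether its conclusion holds for bootstrap forests with binary splits remains open.
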